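# Negative Imaginary Neural ODEs with One Actuator: Stabilizing a Whole Class of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Wang and Manchester showed that a negative imaginary neural ODE (NINODE) controller stabilizes a fully actuated mechanical system when its regularity constants obey a simple inequality. We prove that one colocated actuator and sensor suffice, for the same plants and under the same inequality. The actuator acts through an explicit transmission map that is arbitrarily close to linear and does not depend on the plant. Convergence is global, and it is faster than any power of time when the gradients of the potential and of the networks are locally Lipschitz. The map is as smooth as the plant, and one more derivative makes the result impossible. For any number of actuators, we also find the exact gain bound for NINODE controllers and a necessary and sufficient condition for exponential convergence.

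**Keywords:** negative imaginary systems, neural ODEs, Hamiltonian systems, underactuated systems, robust stabilization.

## 1. Introduction

A neural controller is easier to train and to trust when every value of its weights gives a stable closed loop. One way to arrange this is to place the networks inside a Hamiltonian model (Cheng et al., 2024; Zakwan and Ferrari-Trecate, 2024). The value of such a guarantee depends on which plants it covers and on how many actuators it needs.

Negative imaginary (NI) systems theory is suited to plants with colocated force inputs and position outputs. For linear systems, stability is decided exactly by a DC gain condition (Lanzon and Petersen, 2008), and converse theorems are known (Khong et al., 2023). For nonlinear systems, Ghallab et al. (2018) and Ghallab and Petersen (2022) give a sufficient sector condition, assuming among other things that steady states are unique.

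Shi et al. (2025) introduced NINODE controllers, which are built from the bi-Lipschitz and Polyak–Łojasiewicz (PL) networks of Wang et al. (2024). Their main result, Theorem 3, concerns a plant with $n$ degrees of freedom whose potential satisfies a PL condition with constant $\eta$. It gives asymptotic stability when two network constants satisfy $\overline\mu<\sqrt\eta\,\gamma$. It needs $n$ actuators, $n$ sensors and at least $n$ controller states, and it gives no rate.

With fewer actuators, the plant may keep moving while its output stays constant. This is usually excluded by hypothesis. Examples are the dissipation propagation condition of Ortega et al. (1994) and the observability assumptions of Shi et al. (2025, Assumption 1) and Shi and Manchester (2026, Assumption 1). Such hypotheses are known to be generic. A given system is observable through a generic output (Aeyels, 1981), and for a generic potential a given function is nonconstant along all non-equilibrium unforced motions (Schmah and Stoica, 2007). In those results, either the output depends on the plant or some plants are left out.

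In this paper, the actuator is fixed first and no plant is left out. We give one scalar function $h$ such that the output $y=h(q)$, with its colocated force, can replace all $n$ channels in the theorem of Shi et al. (2025). The controller may have a single state. The reason is a gap in regularity: a trajectory driven by the force $\nabla^Th(q)u$ has one more derivative than $h$. We choose $h$ so that its level sets contain no nonconstant curve that smooth.

We also identify the largest constant that can replace $\eta$ in the inequality above. This result holds for every NI Hamiltonian plant with radially unbounded energy, and it needs no PL or observability assumption.

Section 2 recalls the plant and controller models. Section 3 proves the exact gain bound. Section 4 contains the main result, its sharpness, and the criterion for exponential convergence. Section 5 treats two mass-spring systems.

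*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm. For an energy function $H$, $\nabla H$ is its gradient. For an output map or network $C$, $\nabla C$ is its Jacobian and $\nabla^TC$ is the transpose. The oscillation of a scalar function is $\operatorname{osc}f=\max f-\min f$. In proofs, $c$ and $C$ are positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Solutions are absolutely continuous. We do not assume that they are unique, and stability statements cover all of them.

## 2. Preliminaries

### 2.1 Negative imaginary Hamiltonian systems

We consider plants with $k$ inputs and $k$ outputs of the form
$$\dot x_1=[J_1(x_1)-R_1(x_1)]\big(\nabla H_1(x_1)-\nabla^TC_1(x_1)u_1\big),\qquad y_1=C_1(x_1).\tag{1}$$
The matrices $J_1=-J_1^T$ and $R_1=R_1^T\ge0$ are continuous. The functions $H_1$ and $C_1$ are of class $C^1$, with $C_1(0)=0$, and $H_1$ is positive definite and radially unbounded. Along solutions $\dot H_1\le u_1^T\dot y_1$, which is the NI property (van der Schaft, 2016).

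### 2.2 NINODE controllers

**Definition 1** (Shi et al., 2025). Let $\gamma>0$ and $0<\underline\mu<\overline\mu$. A *NINODE controller* with these constants, with $k$ channels and of order $m\ge k$, is a system
$$\dot x_2=[J_2(x_2,z)-R_2(x_2,z)]\,e,\qquad e=\nabla H_2(x_2)-\nabla^TC_2(x_2)u_2,\qquad y_2=C_2(x_2),\tag{2}$$
where $H_2=\frac12|\mathcal G|^2$ and $C_2=[I_k\ \ 0]\,\overline C_2$. The maps $\mathcal G,\overline C_2:\mathbb R^m\to\mathbb R^m$ are of class $C^1$, vanish at $0$, and satisfy
$$|\mathcal G(x)-\mathcal G(x')|\ge\gamma|x-x'|,\qquad \underline\mu|x-x'|\le|\overline C_2(x)-\overline C_2(x')|\le\overline\mu|x-x'|.$$
The matrices $J_2=-J_2^T$ and $R_2=R_2^T>0$ are continuous. The auxiliary signal $z(t)$ is measurable and takes values in a fixed compact set.

Write $\kappa=\overline\mu^2/\gamma^2$. The singular values of $\nabla\mathcal G$ are at least $\gamma$, and those of $\nabla\overline C_2$ lie in $[\underline\mu,\overline\mu]$. Hence $\nabla^TC_2$ is injective and $|\nabla H_2(x_2)|\ge\gamma^2|x_2|$. As in Shi et al. (2025), it follows that
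$$H_2(x_2)\ge\tfrac12\gamma^2|x_2|^2,\qquad |y_2|\le\overline\mu|x_2|,\qquad \gamma^2|x_2|\le|e|+\overline\mu|u_2|.\tag{3}$$

The loop is closed by $u_1=y_2$ and $u_2=y_1$, and its state is $x=(x_1,x_2)$.

**Remark 1.** Shi et al. (2025) state no restriction on $z$, but one is needed. Take $\ddot q=-q+x_2/2$ and $\dot x_2=-\exp(-z)(x_2-q/2)$ with $z(t)=t$. All their other hypotheses hold. By Liouville's formula, the determinant of the transition matrix tends to $\exp(-1)$, so some solution does not tend to zero.

**Definition 2.** The closed loop is *uniformly globally asymptotically stable* (UGAS) if solutions exist for all $t\ge0$ and the following hold uniformly in $z$.

1. There is a class $\mathcal K_\infty$ function $\alpha$ with $|x(t)|\le\alpha(|x(0)|)$.
2. For all $\sigma,\delta>0$ there is $T$ such that $|x(0)|\le\sigma$ implies $|x(t)|\le\delta$ for $t\ge T$.

## 3. The Exact Gain Bound for an NI Hamiltonian System

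**Definition 3.** A *steady motion* of (1) is a solution $x_1\not\equiv0$ on $\mathbb R$ along which the input $\bar u$, the output $\bar y$ and $H_1$ are constant. Its *ratio* is $|\bar u|/|\bar y|$, where $0/0=0$ and $a/0=\infty$ for $a>0$. We write $\eta^*$ for the infimum of the ratios of all steady motions.

Steady motions include the nonzero forced equilibria and the oscillations that the sensors cannot see. The number $\eta^*$ depends only on the plant.

**Theorem 1.** *Consider the plant (1), and fix $\gamma,\underline\mu,\overline\mu$.*

*(a) If $\overline\mu<\sqrt{\eta^*}\,\gamma$, then every NINODE controller with these constants makes the closed loop UGAS.*

*(b) If $\overline\mu>\sqrt{\eta^*}\,\gamma$ and $m>k$, then there are smooth maps $\mathcal G,\overline C_2$ with these constants such that, for all $J_2,R_2,z$, some closed-loop solution does not tend to zero.*

**Proof.** (a) Choose $\eta_0$ with $\kappa<\eta_0<\eta^*$. We first show that
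$$H_1(x_1)\ge\tfrac12\eta_0|C_1(x_1)|^2\quad\text{for all }x_1.\tag{4}$$
Suppose (4) fails at $x_1^0$. Take a bounded $C^1$ function $\psi$ with $0\le\psi'\le\eta_0$ and $\psi(a)=\eta_0a$ for $0\le a\le\frac12|C_1(x_1^0)|^2$. The function $H_1-\psi(\frac12|C_1|^2)$ is radially unbounded and is negative at $x_1^0$. At a global minimizer $x_1^*$ we therefore have $\bar y:=C_1(x_1^*)\ne0$ and
$$\nabla H_1(x_1^*)=\nabla^TC_1(x_1^*)\bar u,\qquad \bar u=\psi'(\tfrac12|\bar y|^2)\,\bar y.$$
This equilibrium is a steady motion with ratio at most $\eta_0$, which is impossible. So (4) holds.

We use the standard NI Lyapunov function $W=H_1+H_2-C_1^TC_2$, as do Shi et al. (2025). Put $\theta=\sqrt{\kappa/\eta_0}<1$. By (3) and (4), $|C_1^TC_2|\le2\theta\sqrt{H_1H_2}$, so
$$(1-\theta)(H_1+H_2)\le W\le(1+\theta)(H_1+H_2).\tag{5}$$
The closed-loop equations read $\dot x_i=(J_i-R_i)\nabla_{x_i}W$, and $\nabla_{x_2}W=e$. Thus, on each compact set and uniformly in $z$,
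$$\dot W\le-e^TR_2e\le-c|e|^2,\qquad|\dot x_2|\le C|e|.\tag{6}$$
This proves global existence and the first property in Definition 2.

Since the loop is time-varying, we prove the second property with limiting solutions, in the manner of Artstein (1978). If it fails, there are $0<a<a'$ and solutions $x^j$ with $a\le W(x^j(t))\le a'$ on $[0,2j^2]$. On some subinterval of length $2j$, the function $W$ drops by at most $a'/j$. Shift that subinterval to $[-j,j]$. The shifted solutions are uniformly bounded and uniformly Lipschitz, so a subsequence converges locally uniformly to a function $x$ on $\mathbb R$.

Along $x$, the function $W$ is constant and at least $a$. By (6), $e\equiv0$ and $x_2$ is constant. Passing to the limit in the integral form of (1) shows that $x_1$ solves (1) with the constant input $\bar u=C_2(x_2)$. Since $e\equiv0$ and $\nabla^TC_2(x_2)$ is injective, the output is a constant $\bar y$. Then $H_1$ is constant too.

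By (3), $\gamma^2|x_2|\le\overline\mu|\bar y|$ and $|\bar u|\le\kappa|\bar y|$. If $x_1\equiv0$, then $x_2=0$, which contradicts $W\ge a$. Otherwise $x_1$ is a steady motion with ratio at most $\kappa<\eta^*$, which is again a contradiction.

(b) Take a steady motion with ratio less than $\kappa$. It does not tend to zero, because $H_1$ is a positive constant along it. It suffices to build a controller with a state $\bar x$ at which $e=0$ and $y_2=\bar u$ when $u_2=\bar y$. If $\bar y=0$, then $\bar u=0$, and $\bar x=0$ works for every controller.

Let $\bar y\ne0$. Choose $\mu\in(\underline\mu,\overline\mu)$ with $|\bar u|\le\mu^2|\bar y|/\gamma^2$, and set
$$\mathcal G(x)=\gamma x,\qquad\bar x=\mu\gamma^{-2}(\bar y,0).$$
Since $m>k$ and $\mu|\bar x|\ge|\bar u|$, there is a skew-symmetric matrix $S$ such that the first $k$ entries of $\mu\exp(S)\bar x$ form $\bar u$.

We now use a slow spiral, a classical example of a bi-Lipschitz map (John, 1961). Given $\delta>0$, take a smooth function $\chi$ that is $0$ near $0$, is $1$ on $[|\bar x|,\infty)$, and satisfies $|\rho\chi'(\rho)|\le\delta$. It exists because $1/\rho$ is not integrable at $0$. Let $\Psi(\xi)=\exp(\chi(|\xi|)S)\xi$. Its inverse is given by the same formula with $-S$, and both Jacobians have norm at most $1+\delta|S|$. Hence, for small $\delta$, the map
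$$\overline C_2(x)=\mu\big(\exp(S)\bar x+\Psi(x-\bar x)\big)$$
has the required Lipschitz bounds. Also $\overline C_2(0)=0$, $C_2(\bar x)=\bar u$ and $\nabla\overline C_2(\bar x)=\mu I$. At $\bar x$ we get $e=\gamma^2\bar x-\mu(\bar y,0)=0$. $\blacksquare$

Part (b) concerns the class in Definition 1, not a particular network architecture. It shows that no guarantee stated in terms of the regularity constants can use a number larger than $\eta^*$.

## 4. The Mechanical System Case

Let $q,p\in\mathbb R^n$ be the position and momentum. The actuators and sensors are described by a $C^1$ *transmission map* $h:\mathbb R^n\to\mathbb R^k$ with $h(0)=0$. The plant is
$$\begin{aligned}\dot q&=M(q)^{-1}p,\\ \dot p&=-\nabla V(q)-\tfrac12\nabla_q\big(p^TM(q)^{-1}p\big)-r_1(q,p)\dot q+\nabla^Th(q)u_1,\\ y_1&=h(q).\end{aligned}\tag{7}$$
Here $M=M^T>0$ and $V$ are of class $C^1$, and $V$ is positive definite and radially unbounded. The damping matrix $r_1=r_1^T\ge0$ is continuous and may be zero. This is (1) with $H_1=V+\frac12p^TM^{-1}p$ and $C_1=h(q)$. Shi et al. (2025) treat $h(q)=q$.

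For an integer $s\ge1$, let $\mathcal P_s(\eta)$ be the set of triples $(M,V,r_1)$ as above with $M,V\in C^s$, $r_1\in C^{s-1}$ and
$$V(q)\ge\tfrac12\eta|q|^2,\qquad|\nabla V(q)|\ge\eta|q|.\tag{8}$$
Shi et al. (2025) assume the first inequality and the PL condition $\frac12|\nabla V|^2\ge\eta V$. Together these imply the second inequality, so $\mathcal P_1(\eta)$ contains their plants. It is strictly larger: the potential with $V'(q)=q(1+q^2\sin^2q)$ satisfies (8) with $\eta=1$, but $V'(j\pi)^2/V(j\pi)\to0$.

### 4.1 One actuator for all plants

Fix $s\ge1$, $b\in\mathbb R^n$ and $\varepsilon>0$ with $|b|+2\varepsilon\le1$. Let $i(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$. Put
$$\Lambda=4^{s+3},\qquad\lambda_j=\Lambda^j,\qquad a_j=j^{-2}\lambda_j^{-s},$$
and define the scalar map
$$h(q)=b^Tq+\varepsilon\sum_{j=1}^\infty a_j\big(1-\cos(\lambda_jq_{i(j)})\big).\tag{9}$$
The series and its derivatives up to order $s$ converge uniformly. So $h$ is of class $C^s$, and it tends to $b^Tq$ in the $C^s$ norm as $\varepsilon\to0$. Moreover
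$$\nabla h(0)=b^T,\qquad|\nabla h(q)|\le1,\qquad|h(q)|\le|q|.\tag{10}$$
The map is a sum of functions of one coordinate each. It can be pictured as the displacement of one tendon that passes over a slightly noncircular pulley at each joint.

The series is of Weierstrass type (see Hardy, 1916), and isolating one term of such a series by a finite difference is a classical technique. We apply it along an arbitrary curve. Write
$$\phi(\rho)=\rho^{s^2}(1+|\log\rho|)^{-2s-2}.$$

**Lemma 1.** *For each $A\ge1$ there is $c>0$ with the following property. Let $q:[0,1/A]\to\mathbb R^n$ be of class $C^{s+1}$. Suppose that $\rho:=\max_i|\dot q_i(0)|$ lies in $(0,A]$ and that $|q^{(l)}(t)|\le A\rho$ for $1\le l\le s+1$. Then $\operatorname{osc}(h\circ q)\ge c\,\phi(\rho)$.*

**Proof.** Put $d=s+1$ and choose $i$ with $|\dot q_i(0)|=\rho$. Let $N$ be a large number, to be fixed below. Until then, constants depend only on $A,n,s,b,\varepsilon$. Let $j$ be the smallest index with
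$$i(j)=i,\qquad\lambda_j\rho^s\ge Nj^2.\tag{11}$$
Set $\tau=\pi/(\lambda_j\rho)$. Since $\lambda_j\rho\ge NA^{1-s}$, we have $\tau\le C/N$. For large $N$, the interval $I=[0,(d+1)\tau]$ lies in $[0,1/A]$, and each component of $\dot q$ is at most $2\rho$ in modulus on $I$.

Let $\ell(t)=\lambda_j(q_i(0)+\dot q_i(0)t)$. By Taylor's formula,
$$|\lambda_jq_i(t)-\ell(t)|\le C\lambda_j\rho\tau^2\le C/N\quad\text{on }I.$$
The slope of $\ell$ is $\pm\pi/\tau$, so there is $t_0\in[0,\tau]$ with $\ell(t_0)\in\pi\mathbb Z$. Define
$$\Delta f=\sum_{r=0}^d(-1)^r\binom dr f(t_0+r\tau).$$
This difference satisfies $|\Delta f|\le2^{d-1}\operatorname{osc}f$. For $f\in C^d$ it also satisfies $|\Delta f|\le\tau^d\max_I|f^{(d)}|$. We apply it to the terms $g_l(t)=a_l\cos(\lambda_lq_{i(l)}(t))$.

*The term $l=j$.* The numbers $\cos\ell(t_0+r\tau)$ alternate between $1$ and $-1$. Therefore
$$|\Delta g_j|\ge2^da_j(1-C/N).$$

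*The terms $l>j$.* Since $a_{l+1}\le a_l/\Lambda$,
$$\sum_{l>j}|\Delta g_l|\le\frac{2^da_j}{\Lambda-1}\le\tfrac18\,2^da_j.$$

*The terms $l<j$ and the linear term.* The chain rule gives, on $I$,
$$|g_l^{(d)}|\le a_l(2\lambda_l\rho)^d+Ca_l\sum_{r=1}^s(\lambda_l\rho)^r\le l^{-2}\lambda_l(2\rho)^d+Cl^{-2}\rho.$$
The sequence $l^{-2}\lambda_l$ grows by a factor of at least $\Lambda/4$ at each step. So its sum over $l<j$ is at most $4j^{-2}\lambda_j/(\Lambda-4)$. Hence
$$\varepsilon^{-1}|\Delta(b^Tq)|+\sum_{l<j}|\Delta g_l|\le\frac{4\pi^d}{\Lambda-4}\,2^da_j+C\rho\tau^d\le\Big(\frac14+\frac CN\Big)2^da_j.$$
The last step uses $\Lambda\ge4+16\pi^d$, the identity $\rho\tau^d=\pi^da_jj^2/(\lambda_j\rho^s)$, and (11).

Combining the three estimates gives $|\Delta(h\circ q)|\ge\varepsilon2^da_j(\frac58-C/N)$. Fix $N$ so large that the last factor is at least $\frac12$. Then $\operatorname{osc}(h\circ q)\ge\varepsilon a_j$.

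Finally, $\lambda_j\le Cj^2\rho^{-s}$. For $j>n$ this holds because (11) fails at $j-n$, and for $j\le n$ it holds because $\rho\le A$. Consequently $j\le C(1+|\log\rho|)$, and $a_j\ge cj^{-2s-2}\rho^{s^2}\ge c\,\phi(\rho)$. $\blacksquare$

We can now state the main result.

**Theorem 2.** *Let $h$ be the map (9). Consider the plant (7) with any $\eta>0$ and any $(M,V,r_1)\in\mathcal P_s(\eta)$. Apply any NINODE controller with one channel, of any order $m\ge1$, such that $\overline\mu<\sqrt\eta\,\gamma$.*

*(a) The closed loop is UGAS.*

*(b) Suppose also that $\nabla V$, $\nabla\mathcal G$ and $\nabla\overline C_2$ are locally Lipschitz. Then for each $\sigma>0$ there are $c,C>0$, independent of $z$, such that $|x(0)|\le\sigma$ implies*
$$|x(t)|\le\begin{cases}C\exp(-c\,t^{1/13}),&s=1,\\ C(1+t)^{-1/(3s^2-2)},&s\ge2.\end{cases}$$

**Proof.** (a) Consider a steady motion. With a constant input, the right-hand side of (7) is of class $C^{s-1}$, so $(q,p)$ is of class $C^s$ in time. Then $\dot q=M(q)^{-1}p$ is of class $C^s$, and $q$ is of class $C^{s+1}$. If $\dot q\ne0$ at some time, Lemma 1 applies from that time with a large enough $A$, and the output is not constant.

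Hence the motion is an equilibrium with $p=0$, $q\ne0$ and $\nabla V(q)=\nabla^Th(q)\bar u$. By (8) and (10),
$$|\bar u|\ge|\nabla V(q)|\ge\eta|q|\ge\eta|\bar y|,\qquad\bar u\ne0.$$
So $\eta^*\ge\eta$, and Theorem 1(a) applies.

(b) All solutions with $|x(0)|\le\sigma$ stay in one compact sublevel set of $W$. The constants below depend on that set, but not on the solution or on $z$. On that set $W\asymp|x|^2$, by (3), (5), (8) and the Lipschitz bounds.

Take any time interval of length $2$ and shift it to $[0,2]$. Put
$$w=\sqrt{W(x(0))},\qquad D^2=\int_0^2|e|^2\,dt.$$
We may assume $w>0$. On $[0,2]$ we have $|x|+|\dot x|\le Cw$, and (6) gives $|x_2(t)-x_2(t')|\le CD$. We will prove that
$$D^2\ge c\,\phi(w)^3/w.\tag{12}$$

*Step 1: either $D$ or the velocity is comparable to $w$.* Let $v=\max_{[0,1]}|\dot q|$ and $F=\nabla V(q)-\nabla^Th(q)u_1$. By (3), (8) and (10),
$$\eta|q|\le|F|+\overline\mu|x_2|,\qquad\gamma^2|x_2|\le|e|+\overline\mu|q|.$$
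Since $\kappa<\eta$, these give
$$|q|+|x_2|\le C(|F|+|e|).\tag{13}$$

On $[0,1]$ we have $|p|\le Cv$ and $|\dot p+F|\le Cv$, so $|\int_0^1F\,dt|\le Cv$. Let $\psi$ be a modulus of continuity of $\nabla h$. On $[0,1]$ the position varies by at most $v$, so $F$ varies by at most $C(v+D+w\psi(v))$. Therefore $|F|$ obeys a bound of the same form.

Apply (13) at a time in $[0,1]$ at which $|e|\le D$. Comparing the state at that time with $x(0)$ yields
$$w\le C\big(v+D+w\psi(v)\big).$$
If $C\psi(v)\le\frac12$, then $v+D\ge cw$. Otherwise $v$ is bounded below by a positive constant, and $v+D\ge cw$ again because $w$ is bounded.

If $D\ge cw/2$, then (12) follows from $\phi(w)\le Cw$. So we may assume that there is $t_1\in[0,1]$ with $\rho:=\max_i|\dot q_i(t_1)|\asymp w$.

*Step 2: the output is nearly constant.* The matrix $\nabla^TC_2$ has the locally Lipschitz left inverse $E=(\nabla C_2\nabla^TC_2)^{-1}\nabla C_2$. By (2), $y_1=E\nabla H_2-Ee$. Let $\bar y$ be the value of $E\nabla H_2$ at $x_2(0)$. Since $x_2$ varies by at most $CD$,
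$$\|y_1-\bar y\|_{L^2[0,2]}\le CD.\tag{14}$$

*Step 3: application of Lemma 1.* Let $I=[t_1,t_1+1/A]$, where $A$ is a large constant. If $s=1$, put $\tilde q=q$. By (7), this curve is of class $C^2$, and its first two derivatives are bounded by $Cw$.

If $s\ge2$, let $\tilde x_1=(\tilde q,\tilde p)$ solve (7) from $x_1(t_1)$ with the input frozen at $u_1(t_1)$. The vector field is now of class $C^1$. For large $A$, the solution exists on $I$ and stays in a fixed compact set. Gronwall's inequality gives $|\tilde x_1-x_1|\le CD\le Cw$ on $I$. For $2\le l\le s+1$, the derivative $\tilde q^{(l)}$ is a continuous matrix function of $(\tilde x_1,u_1(t_1))$ times $\dot{\tilde x}_1$. So the first $s+1$ derivatives of $\tilde q$ are bounded by $Cw$.

In both cases, Lemma 1 applies once $A$ is large enough. It shows that $\tilde y=h(\tilde q)$ satisfies $|\tilde y-\bar y|\ge c\,\phi(w)$ at some point of $I$. The function $\tilde y$ is $Cw$-Lipschitz, so half of this lower bound holds on a subinterval of length at least $c\,\phi(w)/w$. Therefore
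$$c\,\phi(w)^3/w\le\|\tilde y-\bar y\|_{L^2(I)}^2\le CD^2,$$
where the last step uses (14) and $|\tilde y-y_1|\le CD$. This proves (12).

*Step 4: iteration.* Return to the original time variable and let $W_l=W(x(2l))$. If $s=1$, put $L_l=\log(\overline W/W_l)$, with a constant $\overline W$ so large that $L_l\ge1$. By (6) and (12), $W_{l+1}\le W_l(1-cL_l^{-12})$. Thus $L_{l+1}\ge L_l+cL_l^{-12}$, and so $L_{l+1}^{13}\ge L_l^{13}+13c$.

If $s\ge2$, then $\phi(w)^3/w\ge cw^{3s^2}$. With $\beta=(3s^2-2)/2$ we get $W_{l+1}\le W_l(1-cW_l^\beta)$, and so $W_{l+1}^{-\beta}\ge W_l^{-\beta}+c\beta$.

Summing over $l$, and using that $W$ is nonincreasing and $W\asymp|x|^2$, gives both bounds. $\blacksquare$

The exponents do not depend on $n$, although the constants do. We do not claim that the exponents are optimal.

**Remark 2.** Finitely many terms of (9) suffice for any given accuracy. The partial sums are real analytic, satisfy (10), and converge to $h$ in $C^1$. So (5) and (6) hold for all of them with common constants. The limiting argument of Theorem 1(a) then applies to solutions $x^j$ of loops built from longer and longer partial sums. Hence, for a plant and controller as in Theorem 2(a) and any $\sigma,\delta>0$, every sufficiently long partial sum brings the ball $|x|\le\sigma$ into the ball $|x|\le\delta$ and keeps it there.

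### 4.2 Sharpness and exponential convergence

The next result shows that a regular transmission map with one more derivative needs all $n$ channels to serve the whole class.

**Proposition 1.** *Let $k<n$, and let $h:\mathbb R^n\to\mathbb R^k$ be of class $C^{s+1}$ with $h(0)=0$ and $\nabla h(0)$ of rank $k$. For each $\eta>0$, some plant in $\mathcal P_s(\eta)$ has a nonconstant periodic motion with $u_1\equiv0$ and $y_1\equiv0$. No NINODE controller makes this plant UGAS.*

**Proof.** Complete the rows of $\nabla h(0)$ to an invertible matrix $L$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Put
$$\Phi(q)=Lq+\chi(q/\delta)\big(h(q)-\nabla h(0)q,\ 0\big).$$
As $\delta\to0$, $\nabla\Phi$ tends uniformly to $L$. So for small $\delta$, $\Phi$ is a bi-Lipschitz $C^{s+1}$ diffeomorphism. Its first $k$ components equal $h$ near $0$.

Take $M=\nabla^T\Phi\,\nabla\Phi$, $V=\frac12\omega^2|\Phi|^2$ and $r_1=0$. For large $\omega$, both (8) and the PL condition hold. In the coordinates $\zeta=\Phi(q)$, the unforced plant is $\ddot\zeta=-\omega^2\zeta$. A small oscillation of $\zeta_n$ alone has zero output. Together with $x_2\equiv0$, it solves the closed-loop equations. $\blacksquare$

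We now return to a general transmission map with any number of channels. Write $B=\nabla^Th(0)$, $M_0=M(0)$ and $r_0=r_1(0,0)$.

**Theorem 3.** *Suppose $V$ is of class $C^2$ near $0$ and $K=\nabla^2V(0)>0$. Apply to (7) a NINODE controller with $\overline\mu<\sqrt{\eta^*}\,\gamma$. The following are equivalent.*

*(i) There is $\lambda>0$, and for each $\sigma>0$ a constant $C_\sigma$, such that $|x(t)|\le C_\sigma\exp(-\lambda t)|x(0)|$ for all $z$ and all $|x(0)|\le\sigma$.*

*(ii) No nonzero $\xi\in\mathbb R^n$ and $\omega>0$ satisfy $K\xi=\omega^2M_0\xi$, $r_0\xi=0$ and $B^T\xi=0$.*

**Proof.** On compact sets, $W\asymp|x|^2$ by (5), and $|\dot x|\le C|x|$ uniformly in $z$.

Assume (ii). We claim that there are $\delta,T>0$ such that $W(x(0))\le\delta$ implies $W(x(T))\le\frac12W(x(0))$. Otherwise there are solutions $x^j$ with $w_j^2:=W(x^j(0))\to0$ and $W(x^j(2j^2))>w_j^2/2$.

As in Theorem 1, select an interval of length $2j$ on which $W$ drops by at most $w_j^2/j$, and shift it to $[-j,j]$. A subsequence of $x^j/w_j$ converges locally uniformly to a bounded function $(q,p,x_2)$ that is nowhere zero. By (6), $x_2$ is constant. With $G=\nabla\mathcal G(0)$, $\Gamma=\nabla C_2(0)$ and $\bar u=\Gamma x_2$, the limit satisfies
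$$p=M_0\dot q,\qquad M_0\ddot q+r_0\dot q+Kq=B\bar u,\qquad G^TGx_2=\Gamma^TB^Tq.$$
So $\bar y=B^Tq$ is constant, $\gamma^2|x_2|\le\overline\mu|\bar y|$, and $|\bar u|\le\kappa|\bar y|$.

The function $q-K^{-1}B\bar u$ solves the homogeneous equation and is bounded on $\mathbb R$. It is therefore a finite sum of terms $\exp(\mathrm i\omega t)\xi$, with distinct real $\omega\ne0$ and
$$(K-\omega^2M_0+\mathrm i\omega r_0)\xi=0.$$
Multiplying by $\xi^*$ and taking imaginary parts gives $r_0\xi=0$. Since $B^Tq$ is constant, $B^T\xi=0$. Applying (ii) to the real and imaginary parts of $\xi$ gives $\xi=0$. Hence $Kq=B\bar u$.

Expanding (4) at the origin gives $K\ge\eta_0BB^T$. Thus
$$\eta_0|\bar y|^2\le q^TKq=\bar y^T\bar u\le\kappa|\bar y|^2.$$
This forces $\bar y=0$, and then the whole limit vanishes. The contradiction proves the claim.

By Theorem 1, solutions with $|x(0)|\le\sigma$ enter $\{W\le\delta\}$ within a common time. Since $W$ is nonincreasing, (i) follows with $\lambda=(\log2)/(2T)$.

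Conversely, suppose $\xi$ and $\omega$ violate (ii), and take $z$ constant. The closed-loop vector field is differentiable at $0$. As $\delta\to0$, solutions from $\delta(\xi,0,0)$, divided by $\delta$, converge on compact intervals to the solution of the linearized loop. That solution is $q=\xi\cos\omega t$, $x_2=0$. It does not decay, so (i) fails. $\blacksquare$

Condition (ii) is the Hautus detectability test for the linearized plant. If an undamped plant has a repeated natural frequency, (ii) fails for every scalar $h$. So Theorem 2 cannot be upgraded to exponential stability for the whole class.

With full actuation, $h(q)=q$, condition (ii) always holds. The steady motions are then the equilibria with $q\ne0$ and $\bar u=\nabla V(q)$. Theorems 1 and 3 give the following sharp form of the original theorem.

**Corollary 1.** *For a fully actuated plant, $\eta^*=\inf_{q\ne0}|\nabla V(q)|/|q|$. If $V$ is of class $C^2$ near $0$, every NINODE controller with $\overline\mu<\sqrt{\eta^*}\,\gamma$ gives the exponential estimate (i).*

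Here $K>0$ is automatic, by (4).

## 5. Illustrative Examples

*Identical oscillators.* Take $n$ uncoupled, undamped unit oscillators, so that $M=I$ and $V=\frac12|q|^2$. Any linear map $h(q)=B^Tq$ with fewer than $n$ channels leaves an oscillation in $\ker B^T$ unseen. With the map (9), consider
$$\ddot q=-q+\mu x_2\nabla^Th(q),\qquad\dot x_2=-x_2+\mu h(q),\qquad0<\mu<1.$$
By Theorem 2, this loop is UGAS for every $n$, although the controller has one state. The same map and controller stabilize every plant in $\mathcal P_s(1)$.

*The chain of Shi et al. (2025).* Three masses $m_1=0.02$, $m_2=0.01$ and $m_3=0.03$ are connected in series to a wall. The spring forces at extension $a$ are
$$f_1(a)=15a+5a^3,\qquad f_2(a)=10a+2a^3,\qquad f_3(a)=20a+3a^3.$$
That paper actuates all three masses. We show that an ordinary force on any one mass suffices, that is, $h(q)=q_i$.

Consider a steady motion. If $i=1$ or $i=3$, the force balance at mass $i$ shows that its neighbor is at rest. The balance at the neighbor then shows the same for the remaining mass.

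For $i=2$, put $\alpha=q_2-q_1$ and $\beta=q_3-q_2$. The balance at mass $2$ gives
$$\alpha=g(\beta):=f_2^{-1}(f_3(\beta)+\bar u),$$
and $g$ is real analytic on $\mathbb R$. The outer masses obey
$$m_1\ddot\alpha=f_1(\bar y-\alpha)-f_2(\alpha),\qquad m_3\ddot\beta=-f_3(\beta).$$
Their energy integrals are $\dot\alpha^2=P(\alpha)$ and $\dot\beta^2=Q(\beta)$, where $P$ and $Q$ are quartics with leading coefficients $-175$ and $-50$.

If $\beta$ is not constant, then $P(g(\beta))=g'(\beta)^2Q(\beta)$ on an interval, and hence on $\mathbb R$. As $\beta\to\infty$, both $g(\beta)/\beta$ and $g'(\beta)$ tend to $\nu=(3/2)^{1/3}$. This gives $175\nu^4=50\nu^2$, which is false because $\nu>1$.

So in all three cases, every steady motion is an equilibrium, with $\bar y=\sum_{j\le i}f_j^{-1}(\bar u)$. The springs are hardening, so the ratio approaches its infimum as $\bar u\to0$. The exact bounds are as follows.

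| Actuated mass | 1 | 2 | 3 |
|---|---|---|---|
| $\eta^*$ | $15$ | $6$ | $60/13$ |

Condition (ii) holds as well. For $i=1$ and $i=3$, this is because $K$ is tridiagonal with nonzero entries next to the diagonal. For $i=2$, a mode with $\xi_2=0$ has $10\xi_1+20\xi_3=0$. It would therefore need both $\omega^2=25/0.02$ and $\omega^2=20/0.03$. Thus every one-channel NINODE controller with $\overline\mu<\sqrt{\eta^*}\,\gamma$ brings the chain to rest exponentially from every initial state.

## 6. Conclusion

The stability guarantee for NINODE controllers does not require full actuation. One explicit transmission map serves every plant in the original class under the original gain inequality, and no regular map with one more derivative and fewer than $n$ channels can do so. For a given plant, the steady motions determine the exact gain bound, and the linearized modes decide whether convergence is exponential. We leave open the boundary case $\overline\mu=\sqrt{\eta^*}\,\gamma$ and the best rate attainable with one plant-independent actuator.
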